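# ON THE POSSIBLE LIMIT LAWS FOR THE HAUSDORFF DISTANCE BETWEEN A CONVEX BODY AND A RANDOM CONVEX HULL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a convex body in $\mathbb R^d$, $d\ge2$, and let $\Delta_n$ be the Hausdorff distance between $K$ and the convex hull of $n$ independent uniform points of $K$. In the plane, Bräker, Hsing and Bingham obtained a Gumbel limit for a class of smooth bodies, and a limit of product form for polygons. We ask which non-degenerate laws $F$ can be limits of $(\Delta_n-b_n)/a_n$ when $K$ is arbitrary. For normings with $b_n/a_n\to\infty$, they are exactly those for which $-\log F$ is completely monotone beyond the left endpoint of $F$. Each is attained along the full sequence, in every dimension, by a body with $C^{1,\beta}$ boundary, for any given $\beta\in(0,1)$. A typical body, in the sense of Baire category, attains them all along subsequences. For bounded $b_n/a_n$ we obtain tail bounds, but not a classification. It follows that all Fréchet laws occur, while the Weibull laws for maxima and the normal law occur for no body and no norming.

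*Keywords:* Convex body; random polytope; Hausdorff metric; extremal types theorem; complete monotonicity; Fréchet distribution; Baire category

2020 Mathematics Subject Classification: Primary 60D05; Secondary 52A22, 60G70

## 1. Introduction

Extreme value theory begins with a list: the normalized maximum of an i.i.d. sample can only have a Gumbel, Fréchet or Weibull limit. In several dimensions the convex hull takes the place of the sample maximum, and one may ask for the corresponding list.

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body, that is, a compact convex set with interior points. Let $K_n$ be the convex hull of independent uniform points $X_1,\dots,X_n$ of $K$, and let $\Delta_n$ be the Hausdorff distance between $K$ and $K_n$. In terms of the support function $h_K$,

$$\Delta_n=\max_{|u|=1}\ \min_{i\le n}\ \big(h_K(u)-\langle X_i,u\rangle\big).\tag{1}$$

The set $\{x\in K:h_K(u)-\langle x,u\rangle\le r\}$ is the *cap* with direction $u$ and height $r$, and a point of $K$ with $\langle x,u\rangle=h_K(u)$ is an *apex* of it. Thus $\Delta_n>r$ precisely when some cap of height $r$ is empty of sample points. Our question is which non-degenerate distribution functions $F$ satisfy

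$$(\Delta_n-b_n)/a_n\ \xrightarrow{d}\ F\qquad(n\to\infty)\tag{2}$$

for some $K$ and some constants $a_n>0$, $b_n$.

The question is prompted by Bräker, Hsing and Bingham (1998), who found two kinds of limit for $d=2$. If $\partial K$ is smooth with positive curvature, and the curvature behaves regularly near its maximum, then $F$ is Gumbel and $b_n/a_n$ has order $\log n$. If $K$ is a polygon, one can take $b_n=0$, and $F$ has one factor for each vertex. Rates and deviation bounds in general dimension are due to Bárány (1989), Dümbgen and Walther (1996) and Brunel (2019). For points sampled from $\partial K$, Prochno *et al.* (2025) obtained a product law for polygons, and Sonnleitner (2025) a Gumbel law for smooth bodies with the optimal sampling density. Both papers mention work in preparation by Calka and Yukich on interior samples from smooth bodies with $d\ge3$.

We know of no limit law for $\Delta_n$ outside the smooth and polygonal cases. For other functionals, intermediate bodies typically give irregular rates (Gruber (1983), Bárány and Larman (1988)). This need not produce new limit laws: the area of a planar Poisson hull is asymptotically normal in every convex body (Pardon 2011). For the Hausdorff distance it turns out to produce an infinite-dimensional family.

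Like Bräker *et al.*, we count clusters of exceedances by the method of O'Brien (1987). Since curvature is not available, we compare caps after an affine normalization, as is customary in work on general bodies following Bárány and Larman. The cluster probabilities cannot then be computed. The main point is that they need not be: each equals the probability that a single cap is empty, times a factor which varies only slowly with the height.

Section 2 contains the main result, Theorem 1, some examples, and the complementary Theorem 2. The existence half of Theorem 1 is stated in a stronger form, as Theorem 3, and proved in Section 3. Section 4 contains the other half and the proof of Theorem 2.

## 2. Limit laws for $\Delta_n$ – the possible types

Write $x_F=\inf\{x:F(x)>0\}\ge-\infty$. Let $\mathcal M$ be the class of non-degenerate distribution functions $F$ such that $\psi=-\log F$ is completely monotone on $(x_F,\infty)$. By Bernstein's theorem this means that

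$$F(x)=\exp\Big\{-\int_{(0,\infty)}e^{-sx}\,\nu(\mathrm ds)\Big\},\qquad x>x_F,\tag{3}$$

for a non-zero measure $\nu$. An atom of $F$ at $x_F$ is allowed.

**Theorem 1.** *Let $d\ge2$ and let $F$ be a non-degenerate distribution function. The following are equivalent.*

(i) *$F\in\mathcal M$.*

(ii) *For some convex body in $\mathbb R^d$, (2) holds with $b_n/a_n\to\infty$.*

(iii) *For some convex body in $\mathbb R^d$, (2) holds along a subsequence on which $b_n/a_n\to\infty$.*

**Remark.** The condition $b_n/a_n\to\infty$ says that $\Delta_n/b_n\to1$ in probability, as in the smooth case. In the proof, the variable $s$ in (3) arises as $na_n/|K|$ times the area of the base of a cap of height about $b_n$; here $|\cdot|$ denotes volume. Laws other than the Gumbel arise when caps with different base areas compete for the maximum in (1).

**Example 1.** A point mass $\nu$ gives the Gumbel type. The measure $s^{\alpha-1}\mathrm ds/\Gamma(\alpha)$ gives the Fréchet law $\exp(-x^{-\alpha})$, $x>0$, for each $\alpha>0$. So a uniform sample from a bounded convex set can produce a limit with infinite mean.

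**Example 2.** Since $-\log(1-y)=\sum_k y^k/k$, the exponential and Pareto laws belong to $\mathcal M$. The class is closed under products, so it contains the law of the maximum of two independent Gumbel variables with different scales.

**Other normings.** The polygonal limits have tails bounded by $Ce^{-cx^2}$, whereas (3) forces $1-F(x)\ge e^{-Cx}$ for large $x$. Hence the condition on $b_n/a_n$ cannot be removed from Theorem 1. We do not classify the remaining limits, but they are restricted as follows.

**Theorem 2.** *Suppose that (2) holds, with $F$ non-degenerate, along a subsequence on which $b_n/a_n$ is bounded above. Then $x_F>-\infty$, and there are $c,C>0$ such that*

$$\exp(-Cx^d)\le1-F(x)\le\exp(-cx)\quad\text{for all large }x.\tag{4}$$

Consequently, a non-degenerate law which is unbounded below, or which violates (4), is a limit in (2) for some body and some norming if and only if it belongs to $\mathcal M$. No non-degenerate limit is bounded above, which excludes the Weibull laws $\exp(-|x|^\alpha)$, $x\le0$. The normal law is unbounded below and its tail is too light for (3). So $\Delta_n$ never obeys a central limit theorem, even along a subsequence.

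**Poisson samples.** The proofs use a Poisson process $\Pi_t$ of intensity $t$ on $\mathbb R^d$. For a convex body $A$ and a set $\Omega$ of unit vectors, put

$$D_t(A,\Omega)=\sup_{u\in\Omega}\ \min_{x\in\Pi_t\cap A}\big(h_A(u)-\langle x,u\rangle\big),$$

with $\min\emptyset=\infty$. We omit $\Omega$ when it is the whole sphere.

The event $\{\Delta_n\le r\}$ depends only on the points within distance $r$ of $\partial K$. The total variation distance between the binomial$(n,\rho)$ and Poisson$(n\rho)$ laws is at most $\rho$ (Barbour and Hall 1984). Since $\Delta_n\to0$ in probability, it follows that

$$\sup_r\big|P\{\Delta_n\le r\}-P\{D_{n/|K|}(K)\le r\}\big|\to0.\tag{5}$$

We also use Harris' inequality, that increasing events of a Poisson process are positively correlated (Last and Penrose 2018, Theorem 20.4).

## 3. Limit laws for $\Delta_n$ – bodies with a prescribed limit

The implication (i) ⇒ (ii) of Theorem 1 is contained in the next result. The space of convex bodies carries the Hausdorff metric.

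**Theorem 3.** *Let $d\ge2$.*

(a) *For every $F\in\mathcal M$ and $\beta\in(0,1)$, the bodies with $C^{1,\beta}$ boundary for which (2) holds with $b_n/a_n\to\infty$ are dense.*

(b) *Every body outside a set of first category has the following property: for each $F\in\mathcal M$, (2) holds along some subsequence, with norming constants satisfying $b_n/a_n\to\infty$.*

We attach to a smooth body a sequence of rapidly shrinking tips, each with a point of infinite curvature. A sample of given size detects only finitely many of them, and these contribute independently.

Put $p=1+\beta$ and $\kappa=1+(d-1)/p$. For $\theta>0$ and a unit vector $u$, let

$$S(\theta,u)=\{z:G(z)\le0\},\qquad G(z)=\theta|z|^p+|z|^2+\langle z,u\rangle.$$

This is a strictly convex body with $C^1$ boundary, contained in the ball with centre $-u/2$ and radius $1/2$. Its *tip* is the origin, where the outer normal is $u$. By convexity $|\nabla G|\ge-\min G$ on the boundary. Hence $|\nabla G|$ is bounded away from zero there, uniformly for bounded $\theta$.

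**Lemma 1.** *There are a constant $v_*>0$ and a random variable $T\ge0$, depending only on $d$ and $p$, with the following properties. The tail $q(z)=P\{T>z\}$ is positive and satisfies*

$$q(z+y)/q(z)\to e^{-y}\qquad(z\to\infty),\quad y\in\mathbb R.\tag{6}$$

*For every $\theta>0$ and every neighbourhood $\Omega$ of $u$ in the sphere,*

$$t\,D_t(S(\theta,u),\Omega)^\kappa\xrightarrow{d}T/w\quad(t\to\infty),\qquad w=v_*\theta^{-(d-1)/p}.$$

*Proof.* Take $u=(0,\dots,0,-1)$ and write $S=S(\theta,u)$. Constants in this proof may depend on $d,p,\theta$.

We first bound the contribution of caps away from the tip. If $0<s\le1$ and $|z|\ge s$, then for all $z'$,

$$|\nabla G(z')-\nabla G(z)|\le Cs^{p-2}|z'-z|.\tag{7}$$

This follows from the Hessian if $|z'-z|\le|z|/2$, and from the triangle inequality otherwise.

Let $r^{1/p}\le s\le1$ and $\rho=\epsilon(rs^{2-p})^{1/2}$, with $\epsilon$ a small constant. For small $r$ we have $\rho\ge r$. Given $z\in\partial S$ with $|z|\ge s$ and outer normal $\mathbf n$, consider the cylinder of points $z+y$ such that $-r/2\le\langle y,\mathbf n\rangle\le-r/4$ and the component of $y$ orthogonal to $\mathbf n$ has length at most $\rho$. By (7), $G(z+y)\le-cr+C\epsilon^2r\le0$, so the cylinder lies in $S$. If $z'\in\partial S$ has normal $\mathbf n'$ and $|z'-z|\le\rho$, then (7) also gives

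$$\langle z'-z-y,\mathbf n'\rangle\le r/2+3\rho|\mathbf n'-\mathbf n|\le r/2+C\epsilon^2r\le r.$$

So the cylinder lies in the cap of height $r$ with apex $z'$.

For $s=2^kr^{1/p}$ the cylinder has volume $cr^\kappa2^{k\gamma}$, where $\gamma=(d-1)(2-p)/2>0$. The set $\{z\in\partial S:s\le|z|\le2s\}$ has a $\rho$-net of at most $C2^{kd}$ points. Thus, for small $r$ and all integers $k_0\ge0$,

$$P\{\text{some cap of height }r\text{ with apex }|z|\ge2^{k_0}r^{1/p}\text{ is empty}\}\le C\sum_{k\ge k_0}2^{kd}\exp(-ctr^\kappa2^{k\gamma}).\tag{8}$$

Next fix $\lambda>0$ and define $r$ by $tr^\kappa\theta^{-(d-1)/p}=\lambda$. The map $(x,y)\mapsto((\theta/r)^{1/p}x,\,y/r)$ of $\mathbb R^{d-1}\times\mathbb R$ takes $\Pi_t$ to a Poisson process of intensity $\lambda$, which we may take to be the same for all $t$. It takes $S$ to

$$\big\{(\xi,\eta):(|\xi|^2+\theta^{2/p}r^{2-2/p}\eta^2)^{p/2}+\theta^{-2/p}r^{2/p-1}|\xi|^2+r\eta^2\le\eta\big\}.$$

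As $r\downarrow0$ these sets increase, lie in $S_0=\{\eta\ge|\xi|^p\}$, and exhaust its interior. Their lower boundaries are convex graphs, so they converge locally uniformly together with their gradients.

For $a\in\mathbb R^{d-1}$, let $H(a)$ be the least vertical height of a Poisson point of $S_0$ above the tangent hyperplane at $(a,|a|^p)$. Consider the direction whose rescaled apex lies on the lower boundary over $a$. This direction tends to $u$, and the corresponding minimum in the definition of $D_t$, divided by $r$, tends almost surely to $H(a)$. Both convergences are uniform for $|a|\le R$, since only finitely many Poisson points are involved.

By (8) at height $\delta r$, the probability that any other direction contributes more than $\delta r$ is arbitrarily small when $R$ is large and $t\to\infty$. Therefore $D_t(S,\Omega)/r\xrightarrow{d}H:=\sup_aH(a)<\infty$. Taking $\theta=1$ and passing to the limit in (8) gives

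$$P\Big\{\sup_{|a|>2^{k_0}}H(a)>1\Big\}\le C\sum_{k\ge k_0}2^{kd}\exp(-c\lambda2^{k\gamma}).\tag{9}$$

Let $Q(a)$ be the part of $S_0$ at vertical height at most 1 above the tangent hyperplane at $(a,|a|^p)$. Its volume is positive and continuous in $a$, and tends to infinity with $|a|$ by (9). Let $v_*$ be the minimum volume, and put $T=v_*\lambda H^\kappa$. Then $tD_t(S,\Omega)^\kappa\xrightarrow{d}T/w$. In particular the law of $T$ does not depend on $\lambda$.

It remains to prove (6). With $\mathcal E=\{a:Q(a)\text{ is empty}\}$ we have

$$q(v_*\lambda)=P\{\mathcal E\ne\emptyset\}\ge e^{-v_*\lambda}.$$

Let $\lambda\to\infty$. By (9), for a suitable fixed $R$, the set $\mathcal E$ lies in $\{|a|\le R\}$ except with probability $o(e^{-v_*\lambda})$. Given $\delta>0$, consider the compact set of pairs $(a,a')$ in this ball with $|a-a'|\ge\delta$ or $|Q(a)|\ge v_*+\delta$. For every such pair $|Q(a)\cup Q(a')|>v_*$, and the unions belonging to all sufficiently close pairs contain a common set of volume greater than $v_*$. By a finite covering, $\mathcal E$ contains such a pair with probability $o(e^{-v_*\lambda})$.

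Hence, conditionally on $\mathcal E\ne\emptyset$, both $\sup_{a\in\mathcal E}|Q(a)|$ and $|\bigcap_{a\in\mathcal E}Q(a)|$ tend to $v_*$ in probability. Now add an independent Poisson process of intensity $y/v_*$, where $y>0$. The conditional probability that some $Q(a)$ stays empty tends to $e^{-y}$. This is (6) for $y>0$, and the case $y<0$ follows.

The problem is now one about independent, non-identically distributed variables. That their maxima have many limit laws goes back to Mejzler (1956). Laplace transforms enter in a similar way in the coupon collector's problem with unequal probabilities (Holst 2001).

**Lemma 2.** *Let $T_1,T_2,\dots$ be independent copies of $T$, and let $F\in\mathcal M$. There are $w_j\ge1$, $0<z_N\to\infty$ and $\alpha_N\in(0,1]$ such that $W_N=\max_{j\le N}T_j/w_j$ satisfies $(W_N-z_N)/\alpha_N\xrightarrow{d}F$.*

*Proof.* Restrict the measure $\nu$ in (3) to $(0,k]$, round $s$ up to a multiple of $1/k$, and take the Laplace transform. If $x_F>-\infty$, add the term $e^{-k(x-x_F)}$. This gives finite sums

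$$\psi_k(x)=\sum_im_{ki}e^{-s_{ki}x},\qquad m_{ki}>0,\quad s_{ki}\ge1/k,$$

which converge to $\psi$ uniformly on $[x,\infty)$ for each $x>x_F$.

We introduce the variables gradually as a parameter $z$ increases. Let $\tau_1=1$, and let $\tau_{k}\ge\tau_{k-1}+1$ be chosen below. During stage $k$, that is, for $\tau_k<z\le\tau_{k+1}$, we introduce for each $i$ variables of weight $w=ks_{ki}$, in such a way that their number by time $z$ is

$$\big\lfloor m_{ki}/q(wz)-m_{ki}/q(w\tau_k)\big\rfloor.$$

For $z$ in stage $k$, put $\delta=k(z-\tau_k)$, and let $\Psi(z,x)$ be the sum of $q(w_j(z+x/k))$ over all variables present at time $z$.

By monotonicity, (6) holds uniformly for $y$ bounded below. Given $\tau_1,\dots,\tau_{k-1}$, we can therefore take $\tau_k$ so large that, for all $|x|\le k$ and $\delta\ge0$,

$$\Big|\Psi(z,x)-\big[\psi_k(x)-\psi_k(x+\delta)\big]-\psi_{k-1}\big((1-1/k)(x+\delta)\big)\Big|\le1/k.\tag{10}$$

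Here the bracket comes from stage $k$, and the next term from stage $k-1$. The earlier stages, the subtracted terms of stage $k-1$ and the rounding errors amount to a bounded number of summands, each of which tends to zero as $\tau_k\to\infty$.

If $x>x_F$, then (10) gives $\Psi(z,x)\to\psi(x)$ as $z\to\infty$. If $x<x_F$, choose $x'\in(x,x_F)$. When $x+\delta\le x'$, the last term in (10) tends to infinity. Otherwise the bracket is at least $e^{k(x_F-x)}-e^{k(x_F-x')}$. So $\Psi(z,x)\to\infty$.

Every summand of $\Psi$ is at most $q(z-|x|)\to0$. Thus the maximum $W(z)$ of the $T_j/w_j$ present at time $z$ satisfies $k(W(z)-z)\xrightarrow{d}F$, where $k=k(z)$ is the stage. Number the variables in order of appearance, breaking ties arbitrarily. Let $z_N$ be the time at which the $N$th appears, and $\alpha_N=1/k(z_N)$. The result follows from $W(z_N-\alpha_N^2)\le W_N\le W(z_N)$.

*Proof of Theorem 3.* (a) Let $B$ have $C^2$ boundary and positive curvature; such bodies are dense. By Blaschke's rolling theorem we may assume, after a dilation, that every boundary point of $B$ lies in a unit ball contained in $B$. For such a body $\Delta_n=O((\log n/n)^{2/(d+1)})$ almost surely (Dümbgen and Walther 1996). Since $2\kappa>d+1$, (5) gives $tD_t(B)^\kappa\to0$ in probability.

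Take $w_j,z_N,\alpha_N$ from Lemma 2, and define the bounded sequence $\theta_j$ by $w_j=v_*\theta_j^{-(d-1)/p}$. Choose unit vectors $u_j$ with $\delta_j:=\inf_{i\ne j}|u_i-u_j|>0$, and let $y_j\in\partial B$ have outer normal $u_j$. For numbers $\eta_j\downarrow0$ with $0<\eta_j\le\delta_j^2/4$, to be specified, put

$$S_j=y_j+\eta_ju_j+S(\theta_j,u_j),\qquad K=\operatorname{conv}\Big(B\cup\bigcup_{j\ge1}S_j\Big).$$

Comparing the balls of radii $1/2$ and $1$ which touch $\partial B$ from inside at $y_j$, we get

$$h_{S_j}(u)\le h_B(u)-\tfrac14|u-u_j|^2+\eta_j.\tag{11}$$

In particular $S_j$ lies within distance $\eta_j$ of $B$. So the union is compact, and $K$ is a convex body within distance $\eta_1$ of $B$.

*Lower bound.* By (11), $h_{S_j}(u_j)$ exceeds $h_B(u_j)$ and every $h_{S_i}(u_j)$, $i\ne j$, by at least $\eta_j$. These support functions have a common Lipschitz constant. Hence $h_K=h_{S_j}$ on a neighbourhood of $u_j$ which does not depend on the other $\eta_i$. A point outside $S_j$ and close to its tip is separated from $S_j$ in a direction belonging to this neighbourhood. So $K$ and $S_j$ coincide in an open ball about the tip, again independent of the other $\eta_i$.

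Given $N$, shrink the first $N$ of these balls until they are disjoint. Choose $r_j>0$ and neighbourhoods $\Omega_j$ of $u_j$, on which $h_K=h_{S_j}$, such that the caps of $S_j$ with height $r_j$ and direction in $\Omega_j$ lie in the $j$th ball. By convexity they are also caps of $K$. Then

$$D_t(K)\ge\underline D_{t,N}:=\max_{j\le N}\ \min\{r_j,D_t(S_j,\Omega_j)\}.$$

The terms of this maximum are independent, so $t\underline D_{t,N}^\kappa\xrightarrow{d}W_N$ as $t\to\infty$, by Lemma 1.

*Upper bound.* In each direction, one of $B,S_1,\dots,S_{N+1}$ has support function at least $h_K-\eta_{N+2}$. Therefore

$$D_t(K)\le\eta_{N+2}+\max\{D_t(B),D_t(S_1),\dots,D_t(S_{N+1})\}.$$

By Harris' inequality, this maximum is stochastically dominated by the maximum $\overline D_{t,N}$ of independent copies of its terms. The law of $\overline D_{t,N}$ does not involve the $\eta_j$, and $t\overline D_{t,N}^\kappa\xrightarrow{d}W_{N+1}$. Since $P\{T_{N+1}/w_{N+1}>z_N/2\}\to0$, we also have $(W_{N+1}-z_N)/\alpha_N\xrightarrow{d}F$.

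*Choice of constants.* Put

$$b_N(t)=(z_N/t)^{1/\kappa},\qquad a_N(t)=\alpha_Nb_N(t)/(\kappa z_N).$$

We choose $\eta_1,t_1,\eta_2,t_2,\dots$ in this order, with $\eta_1$ as small as we please and $t_N\uparrow\infty$. Take $t_N$ so large that, for all $t\ge t_N$, the laws of

$$(t\underline D_{t,N}^\kappa-z_N)/\alpha_N\quad\text{and}\quad(t\overline D_{t,N}^\kappa-z_N)/\alpha_N$$

are within Lévy distance $1/N$ of their limits. This involves only $\eta_1,\dots,\eta_N$. Take $\eta_{N+2}\le a_N(t_{N+1})/N$.

For $t_N\le t<t_{N+1}$ let $a=a_N(t)$ and $b=b_N(t)$. As $t\to\infty$,

$$b/a\to\infty,\qquad\eta_{N+2}/a\to0,\qquad t(b+ax)^\kappa=z_N+\alpha_N(x+o(1)).$$

The two bounds now give $(D_t(K)-b)/a\xrightarrow{d}F$, and (2) follows from (5).

*Smoothness.* For $|y|\le1$ we have $G(z+y)\le G(z)+\langle\nabla G(z),y\rangle+C|y|^p$, uniformly for bounded $\theta$. So there is $A\ge1$ such that each of $B,S_1,S_2,\dots$ contains the set

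$$z+\{y:A|y|^p\le-\langle y,\mathbf n\rangle\}$$

whenever $z$ is a boundary point of it with outer normal $\mathbf n$. A boundary point of $K$ with normal $\mathbf n$ is a convex combination of such points, so $K$ has the same property. Locally, then, $\partial K$ is the graph of a differentiable convex function whose first-order Taylor remainder is uniformly $O(|y|^p)$. Such a function is of class $C^{1,p-1}$.

(b) For $F\in\mathcal M$ and $k\ge1$, consider the bodies for which there exist $n\ge k$, $a>0$ and $b>ka$ such that the law of $(\Delta_n-b)/a$ is at Lévy distance less than $1/k$ from $F$. This set is open, because for fixed $n$ the law of $\Delta_n$ depends continuously on $K$. It is dense by (a). Intersect these sets over all $k$ and over a countable dense subset of $\mathcal M$. Every body in the intersection has the stated property.

## 4. Proof of Theorem 1

As (ii) ⇒ (iii) is trivial, it remains to prove (iii) ⇒ (i). We begin with notation. From now on $c,C$ are positive constants depending only on $d$, and $\asymp$ denotes equality up to such factors.

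Fix $t,r>0$ such that $K$ has width at least $4r$ in every direction. Let $\mu$ be $t$ times Lebesgue measure, $\Pi=\Pi_t\cap K$ and $D=D_t(K)$. For a unit vector $u$ put

$$\ell_u(x)=\frac{h_K(u)-\langle x,u\rangle}{r},\qquad C_u(s)=\{x\in K:\ell_u(x)\le s\},\qquad V_u(s)=\mu(C_u(s)),$$

$$L_u=V_u(1),\qquad L_*=\min_uL_u,\qquad U_u=C_u(2).$$

On the $(d+1)$-dimensional space of affine functions we use the norms $\|g\|_u=\sup_{U_u}|g|$.

By Brunn's theorem, $(V_u')^{1/(d-1)}$ is concave and non-negative on $(0,4)$. Hence, for $s,s'\in[1/4,3]$,

$$V_u(s)\asymp V_u'(s)\asymp L_u,\qquad|V_u'(s)-V_u'(s')|\le CL_u|s-s'|.\tag{12}$$

Let $B_u=\{v:L_u\|\ell_v-\ell_u\|_u<1\}$. Choose directions $u_1,u_2,\dots$ with $u_j\notin\bigcup_{i<j}B_{u_i}$, for as long as possible. Each $B_u$ contains a spherical ball about $u$ whose radius does not depend on $u$. So the procedure stops, with a finite cover of the sphere. We abbreviate the subscript $u_i$ to $i$. Thus

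$$\|\ell_j-\ell_i\|_i\ge1/L_i\qquad(i<j).\tag{13}$$

Write $i\sim j$ if $\mu(U_i\cap U_j)>1/L_*$. For $s\in[3/4,5/4]$ put

$$E_i=\{C_v(s)\text{ is empty for some }v\in B_i\},\qquad p_i=e^{-V_i(s)},\qquad\Sigma=\sum_ip_i,$$

so that $\{D>sr\}=\bigcup_iE_i$. Finally, for $M\ge1$ put

$$N_i=\{j<i:L_i\|\ell_j-\ell_i\|_i\le M\},\qquad A_i=E_i\setminus\bigcup_{j\in N_i}E_j,\qquad\pi_i=P(A_i).$$

We write $p_i(s)$, $\Sigma(s)$, $\pi_i(s)$ when $s$ varies. The sets $B_i$ and $N_i$ do not depend on $s$. Throughout, $L_0\ge8$ is a sufficiently large constant depending only on $d$.

The steps are as follows. We approximate $-\log P\{D\le sr\}$ by $\sum\pi_i(s)$, with an error controlled by $\Sigma$ (Proposition 1), and then bound $\Sigma$ (Proposition 2). Next we show that $\pi_i(s)/p_i(s)$ is Lipschitz in $s$, with a constant independent of $K$ and $t$ (Proposition 3). On short intervals, $\sum\pi_i(s)$ is then close to a positive combination of exponentials (Proposition 4).

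**Proposition 1.** *If $L_*\ge L_0M$ and $s\in[3/4,5/4]$, then*

$$\Big|P\{D\le sr\}-\exp\Big(-\sum_i\pi_i\Big)\Big|\le C\big(e^{-cM}+L_*^{-1}\big)(\Sigma+\Sigma^2).$$

*Proof.* Let $G_i$ be the event that no $E_j$ with $j<i$ occurs. Let $H_i$ be the event that no $E_j$ with $j<i$ and $j\not\sim i$ occurs. Since $P(G_{i+1})=P(G_i)-P(E_i\cap G_i)$, induction gives

$$\Big|P\{D\le sr\}-\prod_i(1-\pi_i)\Big|\le\sum_i|P(E_i\cap G_i)-\pi_iP(G_i)|.$$

The product differs from $\exp(-\sum\pi_i)$ by at most $\sum\pi_i^2$. So the quantity to be estimated is at most $R_1+R_2+R_3$, where

$$\begin{aligned}
R_1&=\sum_i|P(E_i\cap G_i)-P(A_i\cap H_i)|,\\
R_2&=\sum_i|P(A_i\cap H_i)-\pi_iP(H_i)|,\\
R_3&=\sum_i\pi_i\big(P(H_i)-P(G_i)+\pi_i\big).
\end{aligned}$$

These are bounded in Lemmas 5 and 6, for which we need two geometric lemmas.

**Lemma 3.** (a) *If $A\subset A'$ are convex bodies and $g$ is affine, then*
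$$\sup_{A'}|g|\le4d\,\frac{|A'|}{|A|}\,\sup_A|g|.$$

(b) *If $\|\ell_v-\ell_u\|_u\le\epsilon\le1/4$, then $C_u(s-\epsilon)\subset C_v(s)\subset C_u(s+\epsilon)$ for $s\in[1/2,3/2]$. Moreover $L_v\asymp L_u$ and $\|\cdot\|_v\asymp\|\cdot\|_u$.*

(c) *For all $u,v$ and $s\in[3/4,5/4]$,*
$$\mu(C_u(s)\triangle C_v(s))\ge cL_u\min\{1,\|\ell_v-\ell_u\|_u\}.$$

*Proof.* (a) Let $m$ and $m'$ be the suprema over $A$ and $A'$. We may assume $m<m'/2$. Then the interval $g(A')$ has length $\omega\ge m'/2$. Since $A'$ contains the double cone over any section, the value of $g$ at a uniform point of $A'$ has density at most $d/\omega$. Hence $|A|/|A'|\le2md/\omega\le4dm/m'$.

(b) The first inclusion is immediate, as is $C_v(s)\cap U_u\subset C_u(s+\epsilon)$. The convex set $C_v(s)$ therefore meets $U_u$ but not $\{\ell_u=2\}$, so it lies in $U_u$. This gives the second inclusion, and $L_v\asymp L_u$ follows from (12). For the norms, apply (a) to $C_u(3/4)$, which lies in both $U_u$ and $U_v$.

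(c) Put $\delta=\mu(C_u(s)\triangle C_v(s))/L_u$. It suffices to show that $\|\ell_v-\ell_u\|_u\le C\delta$ when $\delta\le c$. By John's theorem, choose affine coordinates in which $U_u$ lies between concentric balls of radii 1 and $d$. In these coordinates $|\nabla\ell_u|\asymp1$. Shrinking the inner ball towards an apex, or towards a point of $U_u$ with $\ell_u=2$, gives a ball in $U_u$ of radius $3/8$ centred on $\{\ell_u=s\}$.

Within this ball the half-spaces $\{\ell_u\le s\}$ and $\{\ell_v\le s\}$ differ by volume $O(\delta)$. The first bisects the ball. So the boundary of the second passes within $O(\delta)$ of the centre, and then the angle between the two is $O(\delta)$. Consequently

$$\ell_v-s=\lambda(\ell_u+g-s),\qquad\lambda>0,\quad\|g\|_u\le C\delta,$$

with $g$ affine. The function $\ell_u+g$ is $O(\delta)$ at an apex of $U_u$, and at least $2-C\delta$ on its base. Its minimum over $K$ is therefore attained in $U_u$, and is $O(\delta)$. As $\min_K\ell_v=0$, we get $-s=\lambda(-s+O(\delta))$. Thus $\lambda=1+O(\delta)$, and the claim follows.

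In the next three lemmas the hypotheses of Proposition 1 are in force. Put $\delta_{ij}=\mu(C_i(s)\triangle C_j(s))$.

**Lemma 4.** $\displaystyle\sum_{(i,j):\,i\sim j}(p_ip_j)^{1/2}e^{-\delta_{ij}/4}\le C\Sigma.$

*Proof.* Fix $i$ and $k\ge1$, and let $J=\{j:j\sim i,\ \delta_{ij}\le k\}$. We claim that $\#J\le Ck^{5(d+1)}$. Recall that an $\epsilon$-separated subset of a ball of radius $R$, in a normed space of dimension $d+1$, has at most $(1+2R/\epsilon)^{d+1}$ points.

Suppose first that $k\le c_1L_i$, with $c_1$ a small constant. By Lemma 3(c), $\|\ell_j-\ell_i\|_i\le Ck/L_i\le1/4$ for $j\in J$. By Lemma 3(b) and (13), these $\ell_j$ are $c/L_i$-separated in $\|\cdot\|_i$. So $\#J\le Ck^{d+1}$.

Suppose next that $k>c_1L_i$. For $j\in J$ we have $V_j(s)\le V_i(s)+k$, so $L_*$, $L_i$ and $L_j$ are all at most $Ck$. Then $\mu(U_i),\mu(U_j)\le Ck$ and $\mu(U_i\cap U_j)\ge c/k$. By Lemma 3(a), the norms $\|\cdot\|_i$ and $\|\cdot\|_j$ agree up to a factor $Ck^2$. Hence $\|\ell_j\|_i\le Ck^2$, and by (13) these $\ell_j$ are $ck^{-3}$-separated in $\|\cdot\|_i$. This proves the claim.

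It follows that $\sum_{j:j\sim i}e^{-\delta_{ij}/4}\le C$ for every $i$. Now use $2(p_ip_j)^{1/2}\le p_i+p_j$ and symmetry.

**Lemma 5.** *$R_1\le Ce^{-cM}\Sigma$ and $R_3\le Ce^{-cL_*}\Sigma$.*

*Proof.* By Lemma 3(b), $E_i$ implies that $C_i(s-1/L_i)$ is empty. By (12), this set has measure at least $V_i(s)-C$. Since $2\mu(C_i(s)\cup C_j(s))=V_i(s)+V_j(s)+\delta_{ij}$, we obtain

$$\pi_i\le P(E_i)\le Cp_i,\qquad P(E_i\cap E_j)\le C(p_ip_j)^{1/2}e^{-\delta_{ij}/2}.\tag{14}$$

We have $E_i\cap G_i\subset A_i\cap H_i$. On the difference, $E_i\cap E_j$ occurs for some $j<i$ with $j\sim i$ and $j\notin N_i$. For such $j$, Lemma 3(c) gives $\delta_{ij}\ge cM$. The bound on $R_1$ follows from (14) and Lemma 4.

As $i\sim i$, (14) also gives $R_3\le C\sum_{i\sim j}p_ip_j$. The sum $V_i(s)+V_j(s)$ is at least $\delta_{ij}$ and at least $cL_*$. So

$$p_ip_j\le(p_ip_j)^{1/2}e^{-\delta_{ij}/4}e^{-cL_*},$$

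and Lemma 4 applies again.

**Lemma 6.** $R_2\le C\Sigma^2/L_*$.

*Proof.* Lemma 3(b) and the triangle inequality give

$$\|\ell_v-\ell_i\|_i\le CM/L_i\qquad\text{for }v\in B_j,\ j\in N_i\cup\{i\}.\tag{15}$$

Hence $A_i$ and $E_i$ are determined by $\Pi\cap U_i$.

Fix $i$. For $j<i$ with $j\not\sim i$, let $E_j'$ be the event $E_j$ evaluated for $\Pi\setminus U_i$, and let $O_j=\{\Pi\cap U_i\cap U_j\ne\emptyset\}$. Then $E_j'\setminus O_j\subset E_j\subset E_j'$ and $P(O_j)\le1/L_*$. Since $E_j'$ is independent of $O_j$, (14) gives $P(E_j')\le Cp_j$.

The event $H'$ that no $E_j'$ occurs is independent of $A_i$, and

$$H'\subset H_i\subset H'\cup\bigcup_j(E_j'\cap O_j).$$

It follows that

$$|P(A_i\cap H_i)-\pi_iP(H_i)|\le\sum_jP(E_j')\big(P(E_i\cap O_j)+\pi_iP(O_j)\big).$$

The event $E_i$ is decreasing and $O_j$ is increasing, so $P(E_i\cap O_j)\le P(E_i)P(O_j)$ by Harris' inequality. The right-hand side is thus at most $Cp_i\Sigma/L_*$. Summing over $i$ proves the lemma, and with it Proposition 1.

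**Proposition 2.** *If $L_*\ge L_0$ and $s\in[3/4,5/4]$, then*

$$P\{D>sr\}\le C\Sigma,\qquad P\{D\le sr\}\le C/\Sigma+2/L_*.$$

*Proof.* The first bound follows from (14). For the second, let $Y$ be the number of empty caps among the $C_i(s)$, so that $EY=\Sigma$. Pairs with $i\sim j$ contribute at most $C\Sigma$ to $\operatorname{Var}Y$, by (14) and Lemma 4. Any other pair contributes

$$p_ip_j\big(e^{\mu(C_i(s)\cap C_j(s))}-1\big)\le2p_ip_j/L_*.$$

Since $D\le sr$ implies $Y=0$, Chebyshev's inequality gives the result.

**Proposition 3.** *Let $M\ge1$ and $\epsilon=M/L_u\le1/32$. Let $\Omega$ be a set of directions $v$ with $\|\ell_v-\ell_u\|_u\le\epsilon$. Then*

$$f_\Omega(s)=e^{V_u(s)}P\{C_v(s)\text{ is empty for some }v\in\Omega\}$$

*is Lipschitz on $[3/4,5/4]$, with a constant $C_M$ depending only on $M$ and $d$.*

*Proof.* We may assume that $\Omega\ne\emptyset$. Place the origin at an apex of $U_u$, so that $\ell_u$ is linear. Put

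$$\Gamma_s=\{x\in K:|\ell_u(x)-s|\le2\epsilon\},\qquad Z_s=\sup_{v\in\Omega}\ \min_{x\in\Pi\cap\Gamma_s}(\ell_v(x)-s).$$

For $|y|\le\epsilon$ and $v\in\Omega$, Lemma 3(b) gives $C_u(s-2\epsilon)\subset C_v(s+y)\subset C_u(s+2\epsilon)$. Therefore

$$f_\Omega(s+y)=\exp\{V_u(s+y)-V_u(s-2\epsilon)\}\,P\{Z_s>y\}.\tag{16}$$

This holds for $3/4\le s\le11/8$.

Now let $s\in[3/4,5/4]$ and $0<\delta\le1/8$. Define

$$\phi(x)=\big(1-\delta/\ell_u(x)\big)x.$$

This map lowers $\ell_u$ by $\delta$, and by convexity it takes $\Gamma_{s+\delta}$ injectively into $\Gamma_s$. Its Jacobian is $(1-\delta/\ell_u)^{d-1}$. So the image of $\mu|_{\Gamma_{s+\delta}}$ is at most $(1+C\delta)\mu|_{\Gamma_s}$. By (12),

$$\mu(\Gamma_s)\le CM,\qquad|\mu(\Gamma_{s+\delta})-\mu(\Gamma_s)|\le CM\delta.$$

The image measure thus differs from $\mu|_{\Gamma_s}$ by at most $CM\delta$ in total variation. Hence $\phi(\Pi\cap\Gamma_{s+\delta})$ can be coupled with a copy of $\Pi\cap\Gamma_s$ so that they agree except with probability $CM\delta$.

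For $v\in\Omega$, $g=\ell_v-\ell_u$ and $x\in\Gamma_{s+\delta}$,

$$|g(\phi(x))-g(x)|=\frac{\delta}{\ell_u(x)}|g(x)-g(0)|\le4\epsilon\delta.$$

When the coupling succeeds, $Z_{s+\delta}$ and $Z_s$ therefore differ by at most $4\epsilon\delta$, or are both infinite. So

$$P\{Z_{s+\delta}>4\epsilon\delta\}-CM\delta\le P\{Z_s>0\}\le P\{Z_{s+\delta}>-4\epsilon\delta\}+CM\delta.$$

Apply (16) at $(s,0)$ and at $(s+\delta,\pm4\epsilon\delta)$. By (12), the exponents are $O(M)$ and differ by $O(M\delta)$. We obtain

$$f_\Omega\big(s+(1+4\epsilon)\delta\big)\le f_\Omega(s)+C_M\delta,\qquad f_\Omega\big(s+(1-4\epsilon)\delta\big)\ge f_\Omega(s)-C_M\delta.$$

As $\delta$ can be chosen separately in the two inequalities, they bound every small increment of $f_\Omega$ from both sides. This proves the proposition.

**Proposition 4.** *Condition (iii) of Theorem 1 implies that $F\in\mathcal M$.*

*Proof.* All limits are along the given subsequence. Since $\Delta_n\to0$ in probability and $F$ is non-degenerate, $a_n\to0$ and $b_n\to0$. Take $t=n/|K|$, $r=b_n$ and $\varepsilon=a_n/b_n\to0$. The width condition holds for large $n$. By (5),

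$$P\{D\le(1+\varepsilon x)r\}\to F(x)$$

at continuity points $x$. In particular $\max_ue^{-V_u(2)}\le P\{D>2r\}\to0$, so $L_*\to\infty$ by (12).

Fix a continuity point $x_1>x_F$, and put $s_1=1+\varepsilon x_1$. By Proposition 2, $\Sigma(s_1)$ is bounded. So is $\Sigma(s)$ for $s\ge s_1$, by monotonicity.

With $u=u_i$ and $\Omega=\bigcup_{j\in N_i}B_j$ we have

$$\pi_i(s)/p_i(s)=f_{\Omega\cup B_i}(s)-f_\Omega(s).$$

By (15) and Proposition 3, if $L_*\ge L_0M$ this ratio has a Lipschitz constant $C_M'$ depending only on $M$ and $d$. Let $M\to\infty$ so slowly that $L_*\ge L_0M$ and $\varepsilon C_M'\to0$.

Let $y>0$ be such that $x_1+y$ is a continuity point. Proposition 1 gives $\sum_i\pi_i(s_1+\varepsilon y)\to\psi(x_1+y)$. Replacing each ratio $\pi_i/p_i$ by its value at $s_1$ changes the sum by at most $C_M'\varepsilon y\Sigma(s_1)\to0$. Thus

$$\sum_i\pi_i(s_1)\exp\big\{-\big(V_i(s_1+\varepsilon y)-V_i(s_1)\big)\big\}\to\psi(x_1+y).$$

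Put $\sigma_i=\varepsilon V_i'(s_1)$. By (12), uniformly in $i$,

$$V_i(s_1+\varepsilon y)-V_i(s_1)=\sigma_iy\,(1+O(\varepsilon y)).$$

The functions $\Phi_n(y)=\sum_i\pi_i(s_1)e^{-\sigma_iy}$ therefore satisfy, for every $\eta\in(0,1)$,

$$\limsup\Phi_n((1+\eta)y)\le\psi(x_1+y)\le\liminf\Phi_n((1-\eta)y).$$

Applying this at nearby continuity points shows that $\Phi_n(y)\to\psi(x_1+y)$.

The $\Phi_n$ are Laplace transforms of measures on $[0,\infty)$ with bounded total mass. A subsequence of these measures converges vaguely, and along it the transforms converge for every $y>0$ to the transform of the limit. So $\psi(x_1+\cdot)$ agrees with a Laplace transform on a dense subset of $(0,\infty)$, and by right-continuity on all of it. Letting $x_1\downarrow x_F$ shows that $\psi$ is completely monotone on $(x_F,\infty)$.

This completes the proof of Theorem 1.

*Proof of Theorem 2.* As before, $a_n\to0$. Since $\Delta_n\ge0$, tightness shows that $b_n/a_n$ is also bounded below. Along a further subsequence, with $t=n/|K|$, we thus have $D/a_n\xrightarrow{d}F_1$, where $F_1$ is a translate of $F$ supported in $[0,\infty)$. In particular $x_F>-\infty$, and it suffices to prove (4) for $F_1$.

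For the upper bound, take a continuity point $x>0$ with $1-F_1(x)<e^{-L_0}$, and let $r=a_nx$. Since $e^{-L_*}\le P\{D>r\}$, eventually $L_*\ge L_0$. Proposition 2 then gives $\Sigma(1)\le C$.

Fix $s\ge2$. The cap $C_i(s)$ lies in the dilate of $U_i$ by the factor $s/2$ about an apex. So for $v\in B_i$ we have $|\ell_v-\ell_i|\le s/L_i$ on $C_i(s)$, whence $C_i(s)\subset C_v(2s)$. Once all widths of $K$ exceed $2sr$, Brunn's theorem gives $V_i(s)\ge csL_i$. If $cs\ge1$, it follows that

$$P\{D>2sr\}\le\sum_ie^{-csL_i}\le\Sigma(1)\,e^{1-cs}.$$

Letting $n\to\infty$ gives the upper bound in (4).

For the lower bound, let $x>0$ be any continuity point with $F_1(x)>0$, and again let $r=a_nx$. Suppose that $L_*\to\infty$. Then $\Sigma(1)$ is bounded by Proposition 2, and for $0<\eta\le1/4$, (12) gives

$$P\{D>(1+\eta)r\}\le C\Sigma(1+\eta)\le Ce^{-c\eta L_*}\Sigma(1)\to0.$$

Hence $F_1(x)=1$. This cannot hold for all such $x$, because $F_1$ is non-degenerate. So for some $x$, the quantity $L_*$ is bounded along a subsequence. Dilation about an apex gives $V_u(s)\le s^dL_u$ for $s\ge1$, and therefore

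$$P\{D>sr\}\ge\exp(-s^dL_*).$$

The lower bound in (4) follows on passing to the limit.
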